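\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\cov}{Cov}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Limit theorems for partial sorting via a stopped sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the limit theorems of Bisewski, Jansen and Nazarathy for the bubble sort goodness-of-fit test. It rests on an exact identity: the empirical bubble sort curve is a deterministic function of the empirical distribution function of a stopped sample. The fluctuations of the latter have a continuous Gaussian limit. The deterministic function has one corner, which accounts for the jump in the limit process and for the M1 topology. We obtain the law of large numbers, the functional limit theorem, and the generalized Kolmogorov distribution of the test statistic. We also identify one case, that of a non-unique quantile at the corner, in which the limit process is not Gaussian. The test remains valid in that case.
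\end{abstract}

\section{Introduction}

Suppose that we wish to test whether real observations $X_1,\dots,X_n$ are iid with a prescribed cdf $F$. The Kolmogorov--Smirnov (KS) test uses the statistic
\[
\sqrt n\,\|\hat F_n-F\|,
\qquad\text{where}\qquad
\hat F_j(x)=\frac1j\sum_{i=1}^j\ind{X_i\le x}
\]
and $\|\cdot\|$ is the supremum norm. Two classical results describe its behavior under the null hypothesis \cite[Ch.~19]{vdV}. The Glivenko--Cantelli theorem states that $\|\hat F_n-F\|\to0$ almost surely. Donsker's theorem states that $\sqrt n(\hat F_n-F)$ converges weakly, in the supremum norm, to a standard Brownian bridge composed with $F$.

Permuting the data does not change the KS statistic. To obtain a test that does react to their order, Bisewski, Jansen and Nazarathy \cite{BJN} run about $\beta n$ passes of bubble sort and replace $\hat F_n$ by the empirical cdf $\hat B_n$ of the running maximum of the output. They show that $\hat B_n$ converges uniformly to a curve $B$, that $\sqrt n(\hat B_n-B)$ converges in the M1 topology to a Gaussian process with a jump, and that $\sqrt n\|\hat B_n-B\|$ has an explicit limit law. Their proof of weak convergence computes finite-dimensional limits from nested renewal processes in three cases, and then establishes M1 tightness in four cases.

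In this paper we reduce these results to the two classical ones. For each $x$, read the unsorted data from left to right and stop just before the $(k+1)$-th value above $x$, where $k$ is the number of passes. If there is no such value, read all the data. Let $G_n(x)$ be the proportion of the values read that are at most $x$. We show that
\begin{equation}\label{eq:intro}
\hat B_n=b_{k/n}\circ G_n,
\qquad\text{whereas}\qquad
B=b_\beta\circ F,
\end{equation}
for an explicit family of functions $b_\gamma$. At least $k$ values are always read, so $G_n\to F$ by the Glivenko--Cantelli theorem. A random change of sample size in Donsker's theorem gives a continuous Gaussian limit for $\sqrt n(G_n-F)$. What remains is the delta method for the function $b_\beta$, which is smooth except at one corner. No renewal theory, finite-dimensional limits, or case analysis for tightness are needed.

We now mention the earlier work on which we draw. Reducing a sorting procedure to arrays of zeros and ones is the zero-one principle, and the effect of one pass of bubble sort is classical \cite[Secs.~5.2.2 and 5.3.4]{Knuth}. Both are used in \cite[Sec.~4]{BJN}, and our count of leading zeros is equivalent to Eq.~(4.1) there. The time change in our Section~\ref{sec:stat} is also taken from \cite{BJN}. The stopping rule above is curtailed binomial sampling, for which see \cite{GMS}, and empirical processes with a random sample size go back at least to \cite{Pyke}. In \cite{BSV} the delta method for non-smooth functions is developed in a different topology, and non-Gaussian limits at corners appear in Example~4.2 of that paper. For random permutations, the bubble sort curve was also found by DiFranco, and the full limit shape by Defant; see \cite[Sec.~1.5]{Defant}. Our contribution is the representation \eqref{eq:intro} and the argument built on it. We know of no earlier proof of the fluctuation results other than that of \cite{BJN}, and we assume no result from that paper.

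Section~\ref{sec:test} recalls the test and Section~\ref{sec:main} states the results. Section~\ref{sec:lln} proves \eqref{eq:intro} and the law of large numbers, Section~\ref{sec:weak} proves weak convergence, and Section~\ref{sec:stat} identifies the limit law of the statistic. Section~\ref{sec:disc} contains some closing remarks.

\section{The Bubble Sort Test}\label{sec:test}

Fix a sorting level $\beta\in(0,1]$ and let $k$ be the integer nearest to $\beta n$. We take $n$ large enough that $k\ge1$. For $\gamma\in(0,1]$ and $t\in[0,1]$ define
\[
\sigma_\gamma(t)=\frac{\gamma}{\max\{\gamma,1-t\}}
\qquad\text{and}\qquad
b_\gamma(t)=t\,\sigma_\gamma(t).
\]
We write $\sigma=\sigma_\beta$, $b=b_\beta$ and $t^*=1-\beta$. The function $\sigma$ is continuous and nondecreasing with values in $[\beta,1]$, and
\begin{equation}\label{eq:b}
b(t)=\begin{cases}\beta t/(1-t)&\text{if }t<t^*,\\ t&\text{if }t\ge t^*,\end{cases}
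\qquad
b'(t)=\begin{cases}\beta/(1-t)^2&\text{if }t<t^*,\\ 1&\text{if }t\ge t^*,\end{cases}
\end{equation}
where $b'(t^*)$ denotes the right derivative. The test of \cite{BJN} consists of the following steps.

\begin{itemize}
\item[\textbf{1}] \textbf{Partial sorting:} A pass through an array $v$ replaces $(v_i,v_{i+1})$ by $(v_i\wedge v_{i+1},\,v_i\vee v_{i+1})$ for $i=1,\dots,n-1$ in turn. Let $X_1^\beta,\dots,X_n^\beta$ be the data after $k$ passes.
\item[\textbf{2}] \textbf{The two curves:} The empirical bubble sort curve and the bubble sort curve are
\[
\hat B_n(x)=\frac1n\sum_{i=1}^n\ind{\max(X_1^\beta,\dots,X_i^\beta)\le x}
\qquad\text{and}\qquad B(x)=b(F(x)).
\]
\item[\textbf{3}] \textbf{The statistic:} Put $\tilde B_n=\sqrt n(\hat B_n-B)$, and reject the null hypothesis when $\hat D_n^\beta=\|\tilde B_n\|$ is large.
\end{itemize}

\section{Main Results}\label{sec:main}

From now on $X_1,X_2,\dots$ are iid with cdf $F$. The four statements of this section are numbered as their counterparts in \cite{BJN}. The first holds for arbitrary $F$ and is proved in Section~\ref{sec:lln}.

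\begin{theorem}\label{thm:lln}
Almost surely, $\|\hat B_n-B\|\to0$.
\end{theorem}

To describe the fluctuations, let $Y$ be the centered Gaussian process on $[0,1]$, with c\`adl\`ag paths, whose covariance is
\begin{equation}\label{eq:cov}
\cov(Y(s),Y(t))=
\begin{cases}
\beta s/(1-s)^2&\text{if }s\le t<t^*,\\
\beta s(1-t)/(1-s)^2&\text{if }s<t^*\le t,\\
s(1-t)&\text{if }t^*\le s\le t.
\end{cases}
\end{equation}
The limit process of \cite{BJN} is $Y\circ F$. We regard $\tilde B_n$ as a c\`adl\`ag function on $\Rb=[-\infty,\infty]$ that vanishes at both endpoints, and we identify $\Rb$ with a compact interval through $\arctan$. Convergence in M1 on $\Rb$ implies the M1 convergence on bounded intervals considered in \cite{BJN}, and it also controls the tails. The next theorem is proved in Section~\ref{sec:weak}.

\begin{theorem}\label{thm:clt}
Let $F$ be continuous.
\begin{itemize}
\item[(i)] If $\beta=1$, or if the equation $F(x)=t^*$ has exactly one solution, then $\tilde B_n$ converges weakly to $Y\circ F$ in the M1 topology on $\Rb$.
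\item[(ii)] Otherwise the solutions form an interval $[x^*,x^{**}]$ of positive length. The convergence then holds with $Y\circ F$ replaced on $[x^*,x^{**})$ by the value $\min\{Y(t^*),Y(t^*)/\beta\}$.
\end{itemize}
\end{theorem}

Theorem~3.2 of \cite{BJN} is stated in terms of the point $F^{-1}(1-\beta)$ and does not single out case (ii). The distinction is necessary. The minimum in (ii) has negative mean and is not Gaussian, so the limit cannot be $Y\circ F$. An example is $\beta=1/2$ with data uniform on $[0,1]\cup[2,3]$.

We next define the limit law of the statistic. Let $\mathrm{BB}(T,a)$ be the law of a standard Brownian motion on $[0,T]$ conditioned to end at $a$. Its mean at time $u$ is $ua/T$ and its covariance at times $u\le v$ is $u(T-v)/T$. For $W\sim\mathrm{BB}(T,a)$ and $x>0$, the reflection principle gives \cite[Eq.~(4.12)]{BO}
\begin{equation}\label{eq:Psi}
\Psi(x;T,a):=\p(\|W\|\le x)=\ind{|a|<x}\sum_{j\in\mathbb Z}(-1)^je^{-2jx(jx-a)/T}.
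\end{equation}
Put $\kappa=(1-\beta)/\beta$ and let $Z$ be standard normal. Given $Z$, take independent processes
\begin{equation}\label{eq:W}
W_1\sim\mathrm{BB}(\kappa,\sqrt\kappa Z)
\qquad\text{and}\qquad
W_2\sim\mathrm{BB}(\beta,\beta\sqrt\kappa Z).
\end{equation}
The generalized Kolmogorov distribution is the law of $D^\beta=\|W_1\|\vee\|W_2\|$. For $\beta=1$ we read $W_1=0$, which gives the Kolmogorov distribution. The last two results are proved in Section~\ref{sec:stat}.

\begin{lemma}\label{lem:cdf}
For $\beta<1$ and $x>0$, with $\phi$ the standard normal density,
\[
\p(D^\beta\le x)=2\int_0^{x/\sqrt\kappa}\Psi(x;\kappa,\sqrt\kappa z)\,\Psi(x;\beta,\beta\sqrt\kappa z)\,\phi(z)\,\mathrm dz.
\]
\end{lemma}

\begin{theorem}\label{thm:stat}
For every continuous $F$ and every $\beta\in(0,1]$, the statistic $\hat D_n^\beta$ converges in distribution to $D^\beta$.
\end{theorem}

\section{The Law of Large Numbers}\label{sec:lln}

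We begin with the identity \eqref{eq:intro}. Let $m_n(x)$ be the largest $j\le n$ such that at most $k$ of $X_1,\dots,X_j$ exceed $x$. Then $k\le m_n(x)\le n$, and we define
\[
G_n(x)=\hat F_{m_n(x)}(x).
\]

\begin{lemma}\label{lem:key}
For any data and any $x$,
\[
m_n(x)/n=\sigma_{k/n}(G_n(x))
\qquad\text{and}\qquad
\hat B_n(x)=b_{k/n}(G_n(x)).
\]
\end{lemma}

\begin{proof}
Write $m=m_n(x)$ and $p=G_n(x)$, so that $m(1-p)$ of the first $m$ observations exceed $x$. If $m<n$, then $m(1-p)=k$ by maximality. If $m=n$, then $n(1-p)\le k$. In both cases $m/n=\sigma_{k/n}(p)$.

Now replace each $X_i$ by $\ind{X_i>x}$. A nondecreasing map commutes with minima and maxima, and hence with a pass. So $n\hat B_n(x)$ is the number of leading zeros of this binary word after $k$ passes. A pass turns a word $0\cdots0\,1\,w$ into $0\cdots0\,w\,1$, because it replaces each pair $(1,c)$ by $(c,1)$. Thus $k$ passes move the first $k$ ones to the end, or all the ones if there are fewer. The leading zeros of the result are the zeros originally preceded by at most $k$ ones, that is, the $mp$ zeros in the first $m$ positions. Hence $\hat B_n(x)=pm/n=b_{k/n}(p)$.
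\end{proof}

The ratio $\sigma_\gamma/\sigma$ lies between $1$ and $\gamma/\beta$, so $\|\sigma_\gamma-\sigma\|\le|\gamma-\beta|/\beta$. Since $|k/n-\beta|\le1/n$, the lemma gives
\begin{equation}\label{eq:approx}
\|m_n/n-\sigma\circ G_n\|\le\frac1{\beta n}
\qquad\text{and}\qquad
\|\hat B_n-b\circ G_n\|\le\frac1{\beta n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
We have $\|G_n-F\|\le\sup_{j\ge k}\|\hat F_j-F\|$, which tends to zero almost surely by the Glivenko--Cantelli theorem. The claim follows from \eqref{eq:approx} and the uniform continuity of $b$.
\end{proof}

\section{Weak Convergence}\label{sec:weak}

In this section we prove Theorem~\ref{thm:clt}. We first find the limit of $V_n=\sqrt n(G_n-F)$ and then carry it through the function $b$. If $\beta=1$, then $\hat B_n=\hat F_n$ and $Y$ is a standard Brownian bridge, so Theorems~\ref{thm:clt} and \ref{thm:stat} are immediate from Donsker's theorem. We therefore assume that $\beta<1$ and that $F$ is continuous.

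\subsection{The stopped empirical process}

We use Donsker's theorem with the sample size as a second variable. Define
\[
K_n(u,x)=\frac1{\sqrt n}\sum_{i\le nu}\big(\ind{X_i\le x}-F(x)\big),\qquad u\in[0,1],\ x\in\Rb.
\]
Let $K$ be the Kiefer process, the continuous centered Gaussian process on $[0,1]^2$ with
\[
\cov(K(u,s),K(v,t))=(u\wedge v)(s\wedge t-st),
\]
and put $K_\infty(u,x)=K(u,F(x))$. The following textbook fact is due to M\"uller \cite{Muller}; see also \cite[Th.~2.12.1]{vdVW}. We include the standard blocking argument to show how little it requires beyond Donsker's theorem.

\begin{lemma}\label{lem:seq}
The process $K_n$ converges weakly to $K_\infty$ in the supremum norm.
\end{lemma}

\begin{proof}
For a positive integer $L$ and $n\le\infty$, put $K_n^L(u,x)=K_n(\lfloor Lu\rfloor/L,x)$. Donsker's theorem, applied to each of $L$ independent blocks of observations, shows that $K_n^L$ converges weakly to $K_\infty^L$. By continuity, $\|K_\infty^L-K_\infty\|\to0$ as $L\to\infty$.

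The sequence $M_j=j\|\hat F_j-F\|$ is a supremum of martingales and hence a submartingale. The inequality $\p(M_j>\lambda\sqrt j)\le Ce^{-2\lambda^2}$ of \cite{DKW}, with $C$ an absolute constant, gives $\e M_j^4\le Cj^2$. Doob's maximal inequality in each block now yields, for $\epsilon>0$,
\[
\limsup_{n\to\infty}\p\big(\|K_n-K_n^L\|>\epsilon\big)
\le\lim_{n\to\infty}L\,\frac{C\lceil n/L\rceil^2}{\epsilon^4n^2}=\frac{C}{\epsilon^4L}.
\]
The lemma follows by testing against bounded Lipschitz functions and letting $L\to\infty$.
\end{proof}

By the almost sure representation theorem, a weakly convergent sequence with a separable limit can be realized on one probability space so that it converges almost surely \cite[Th.~1.10.4 and Add.~1.10.5]{vdVW}. Our remaining claims concern distributions only. We may thus let the iid sample depend on $n$ and assume that $\|K_n-K_\infty\|\to0$ almost surely. We fix an outcome for which this holds.

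By the definition of $G_n$,
\[
V_n(x)=\frac{K_n(m_n(x)/n,\,x)}{m_n(x)/n}.
\]
Hence $\|V_n\|\le(n/k)\|K_n\|$ is bounded, and $G_n\to F$ uniformly. By \eqref{eq:approx}, $m_n/n\to\sigma\circ F$ uniformly. Since $K$ is uniformly continuous and $\sigma\ge\beta$, it follows that
\begin{equation}\label{eq:V}
\|V_n-V\circ F\|\to0,
\qquad\text{where}\qquad
V(t)=\frac{K(\sigma(t),t)}{\sigma(t)}.
\end{equation}
The process $V$ is continuous, centered and Gaussian. As $\sigma$ is nondecreasing, its covariance at $s\le t$ is $s(1-t)/\sigma(t)$. Multiplying this by $b'(s)b'(t)$ gives exactly \eqref{eq:cov}. We may therefore take
\[
Y(t)=b'(t)V(t).
\]

\subsection{The corner}

Recall that the completed graph of a c\`adl\`ag function is its graph with the jumps filled in by vertical segments. Convergence in M1 means that the completed graphs have continuous, order-preserving parametrizations whose uniform distance tends to zero. We use Skorokhod's criterion for it \cite{Skorokhod}, \cite[Th.~12.5.1]{Whitt}. Let $w(y,\delta)$ be the supremum of the distance from $y(x_2)$ to the segment joining $y(x_1)$ and $y(x_3)$, over all $x_1<x_2<x_3$ lying in an interval of length $\delta$. Then $y_n\to y$ in M1 on a compact interval if and only if
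\begin{itemize}
\item[(a)] $y_n(x)\to y(x)$ on a dense set that contains both endpoints, and
\item[(b)] $\lim_{\delta\downarrow0}\limsup_{n\to\infty}w(y_n,\delta)=0$.
\end{itemize}
We write $\omega(y,\delta)$ for the ordinary modulus of continuity. Lengths in $\Rb$ are measured through $\arctan$.

By \eqref{eq:b}, the slope of $b$ drops at $t^*$ from $1/\beta$ to $1$, that is, by $\kappa$. Consequently
\[
b(t)=g(t)-\kappa(t-t^*)^+,
\]
where $g$ is continuously differentiable on $[0,1]$ and $g'(t)=b'(t)+\kappa\ind{t\ge t^*}$. Put
\[
r_n(x)=\sqrt n(F(x)-t^*)
\qquad\text{and}\qquad
h(r,v)=(r+v)^+-r^+=\int_0^v\ind{r+z>0}\,\mathrm dz.
\]
The integral shows that $h$ is 1-Lipschitz in $v$, and monotone in $r$ for each fixed $v$. By \eqref{eq:approx},
\begin{equation}\label{eq:dec}
\tilde B_n(x)=A_n(x)-\kappa\,h(r_n(x),V_n(x)),
\end{equation}
where $A_n$ is within $1/(\beta\sqrt n)$ of $\sqrt n(g\circ G_n-g\circ F)$. The mean value theorem, the uniform continuity of $g'$, and \eqref{eq:V} show that $A_n\to(g'V)\circ F$ uniformly. Both conditions can now be read off from \eqref{eq:dec}.

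\emph{Condition (a).} Fix $x\in\Rb$ and let $t=F(x)$. According as $t<t^*$, $t=t^*$ or $t>t^*$, the sequence $r_n(x)$ tends to $-\infty$, $0$ or $+\infty$, and $h(r_n(x),V_n(x))$ tends to $0$, $V(t)^+$ or $V(t)$. Therefore
\[
\tilde B_n(x)\to
\begin{cases}
b'(t)V(t)=Y(t)&\text{if }t\ne t^*,\\
V(t^*)/\beta-\kappa V(t^*)^+=\min\{Y(t^*),Y(t^*)/\beta\}&\text{if }t=t^*.
\end{cases}
\]
In both cases of Theorem~\ref{thm:clt}, this agrees with the stated c\`adl\`ag limit except possibly at one finite point, the largest solution of $F(x)=t^*$.

\emph{Condition (b).} Let $x_1<x_2<x_3$ lie in an interval of length $\delta$. Freeze $A_n$ and $V_n$ at the middle point, and put
\[
z_i=A_n(x_2)-\kappa\,h(r_n(x_i),V_n(x_2)),\qquad i=1,2,3.
\]
Since $r_n$ is nondecreasing and $h$ is monotone in $r$, the number $z_2=\tilde B_n(x_2)$ lies between $z_1$ and $z_3$. Also $|z_i-\tilde B_n(x_i)|\le\omega(A_n,\delta)+\kappa\,\omega(V_n,\delta)$ by the Lipschitz property. Hence
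\[
w(\tilde B_n,\delta)\le\omega(A_n,\delta)+\kappa\,\omega(V_n,\delta).
\]
Both $A_n$ and $V_n$ converge uniformly to continuous functions on $\Rb$, so (b) holds.

Thus $\tilde B_n$ converges in M1 almost surely in our realization, and hence weakly. This proves Theorem~\ref{thm:clt}. \qed

\section{Analyzing the Limiting Statistic}\label{sec:stat}

It remains to identify the law of $\|Y\|$. We do so by constructing a copy of $Y$ from the two bridges in \eqref{eq:W}.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
The norm $\|y\|$ is the largest absolute height on the completed graph of $y$, so it is continuous in the M1 topology. Since $F$ maps $\Rb$ onto $[0,1]$, the limit in Theorem~\ref{thm:clt} has norm $\|Y\|$. This is also true in case (ii), because the value on $[x^*,x^{**})$ is either $Y(t^*)$ or $Y(t^*)/\beta=Y(t^*-)$. Thus $\hat D_n^\beta$ converges in distribution to $\|Y\|$.

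Let $W_1$ be a standard Brownian motion on $[0,\kappa]$ and let $R\sim\mathrm{BB}(\beta,0)$ be independent of it. Put
\[
Z=W_1(\kappa)/\sqrt\kappa
\qquad\text{and}\qquad
W_2(u)=uW_1(\kappa)+R(u),\quad u\in[0,\beta].
\]
Then $Z$ is standard normal, and given $Z$ the processes $W_1$ and $W_2$ are independent with the laws \eqref{eq:W}. The function $\tau(t)=\beta t/(1-t)^2$ increases continuously from $0$ to $\kappa$ on $[0,t^*]$. Define
\[
\check Y(t)=\begin{cases}W_1(\tau(t))&\text{if }t<t^*,\\ W_2(1-t)&\text{if }t\ge t^*,\end{cases}
\]
so that $\|\check Y\|=D^\beta$. This process is centered, Gaussian and c\`adl\`ag. Its covariances in the three ranges of \eqref{eq:cov} are $\tau(s)$, $\tau(s)(1-t)$, and
\[
\kappa(1-s)(1-t)+(1-t)\Big(1-\frac{1-s}{\beta}\Big)=s(1-t).
\]
So $\check Y$ has the law of $Y$, and $\|Y\|$ has the law of $D^\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cdf}]
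Conditional independence gives
\[
\p(D^\beta\le x\mid Z=z)=\Psi(x;\kappa,\sqrt\kappa z)\,\Psi(x;\beta,\beta\sqrt\kappa z).
\]
By \eqref{eq:Psi} this is even in $z$ and vanishes for $|z|\ge x/\sqrt\kappa$. Integrating against $\phi$ gives the formula.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:disc}

The sorting algorithm enters the proof only through Lemma~\ref{lem:key}. That lemma also explains the form of the limit,
\[
Y(t)=b'(t)\,\frac{K(\sigma(t),t)}{\sigma(t)}.
\]
At the quantile level $t$, the test in effect examines only the first fraction $\sigma(t)$ of the sample. The fluctuations of this subsample are continuous in $t$, and the jump of $Y$ comes entirely from the factor $b'$.

The concluding section of \cite{BJN} asks about combining several sorting levels. The proof above gives the null distribution needed for this. The convergence $\|K_n-K_\infty\|\to0$ does not involve $\beta$, so the pathwise argument applies to any levels $\beta_1,\dots,\beta_d$ simultaneously. For continuous $F$, the vector $(\hat D_n^{\beta_j})_{j\le d}$ therefore converges in distribution to
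\[
\bigg(\sup_{0\le t\le1}\ \frac{b_{\beta_j}'(t)}{\sigma_{\beta_j}(t)}\,\big|K(\sigma_{\beta_j}(t),t)\big|\bigg)_{j\le d},
\]
with a single Kiefer process $K$. This law does not depend on $F$. We have not studied the power of the resulting tests.

\end{document}
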